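# Rate-minimax $L_p$ estimation on symmetric classes in hyperbolic wavelet bases, and the need for spatial pooling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multivariate function estimation in Gaussian white noise of known level $\varepsilon$, in fixed dimension $d$, under the $L_p$-risk with $1<p<\infty$. A class is called symmetric if it is stable under shrinking the hyperbolic wavelet coefficients and permuting them within each resolution level. First, for each $p$ we construct a keep-or-kill estimator whose maximal risk on every symmetric class is at most a constant times the minimax risk, plus a term of order $\varepsilon$. The constant does not depend on the class. Consequently, at any rate no faster than the parametric one, its maxiset contains every symmetric class that lies in the maxiset of any estimator. Second, we give a formula for the minimax risk of any symmetric class, to the same precision. Third, for $p>2$ and $d\ge2$, we show that the positions of the coefficients must be used. On critical Besov bodies of mixed smoothness, every estimator that ignores them loses a power of $\log\varepsilon^{-1}$, which we determine, even when the smoothness is known.

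**Keywords and phrases:** Anisotropy, false discovery rate, hyperbolic wavelets, information pooling, maxiset, minimax risk.

## 1. Introduction

Hyperbolic wavelets are dilated separately along each coordinate, so one basis serves for many kinds of anisotropy. Neumann and von Sachs (1997) and Neumann (2000) showed that thresholding in this basis is nearly minimax under quadratic risk. Autin, Claeskens and Freyermuth (2014, 2015) asked what is gained by pooling information among coefficients. In the second paper they proved that block thresholding removes the logarithmic loss on anisotropic Besov bodies whose integrability index equals that of the loss, and they computed its maxiset.

That work leaves two questions. Its loss is a weighted $\ell_p$ norm of the coefficients, a sequential substitute for the $L_p$ norm, and one would like to know what happens in $L_p$ itself. Also, it compares particular rules, and one would like to know how far pooling can go.

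The first question is delicate because, for $d\ge2$, many wavelets with supports of equal volume overlap at each point. The $L_p$ norm of an expansion then depends on where its coefficients sit. The basis is not greedy (Wojtaszczyk, 2000), and it lacks the Temlyakov property on which the $L_p$ theory of thresholding rests (Kerkyacharian and Picard, 2000).

Under the $L_p$-risk, Kerkyacharian, Lepski and Picard (2001) and Lepski (2015) studied adaptation over the anisotropic Nikol'skii scale by kernel methods. Akakpo (2016) treated mixed smoothness by hyperbolic wavelet selection under quadratic risk. In one dimension, thresholds chosen level by level from the data remove superfluous logarithms over wide ranges of Besov balls (Juditsky, 1997; Johnstone and Silverman, 2005). All these results concern scales of classes with finitely many parameters. The closest results we know beyond such scales are for quadratic loss. Zhang (2005) mimics the best separable rule at each level, and Neykov (2026) attains, within a logarithm, the minimax risk of a known symmetric norm ball.

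We consider all classes defined by monotone conditions on the ordered magnitudes of the coefficients at each level. Our results are the following.

1. For each $1<p<\infty$, one estimator is minimax on all these classes, up to a uniform constant and an additive term of order $\varepsilon$ (Theorem 4.1). At rates no faster than the parametric one, no maxiset contains a class of this kind that its maxiset misses (Corollary 4.1).
2. To the same precision, the minimax risk is the mean size of the largest member of the class that lies below the noise, coefficient by coefficient (Theorem 5.1). For $p>2$, Theorem 5.2 identifies the part of it that the sequential loss misses.
3. For $p>2$ and $d\geq2$ there are two logarithmic costs, one for searching and one for overlap. On critical bodies of mixed smoothness the minimax risk carries the larger of the two, while estimators that ignore positions pay their product (Theorem 5.3).

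Cai (2008) showed that pooling is needed for adaptation. In the third result it is needed although the class is known and is itself invariant under permutations.

The estimator combines familiar ingredients: block means (Hall, Kerkyacharian and Picard, 1998), the cluster mass of neuroimaging (Bullmore et al., 1999), and false discovery rate thresholding (Benjamini and Hochberg, 1995; Abramovich et al., 2006). False discovery control for clusters appears in Chumbley and Friston (2009), and percolation is used for detection by Arias-Castro and Grimmett (2013). The main new step is Lemma A.3, which replaces the Temlyakov property. It says that distinct clusters behave in $L_p$ as if they were disjoint, up to an error that every estimator must pay.

Sections 2 and 3 describe the basis and the model. Section 4 presents the estimator and its performance. Section 5 evaluates the minimax risk and the cost of ignoring positions. Section 6 concludes, and the Appendix contains the proofs.

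## 2. The $d$-variate hyperbolic wavelet basis

Let $\psi$ be a continuously differentiable Daubechies wavelet. Let $\psi_I$ be its periodized dilates and translates, indexed by the dyadic intervals $I\subset[0,1)$. For $j\in\mathbb N^d$ put $|j|=j_1+\dots+j_d$. The *level* $\mathcal D_j$ is the set of the $2^{|j|}$ dyadic rectangles $R=I_1\times\dots\times I_d$ with $|I_u|=2^{-j_u}$. We write $\mathcal D=\bigcup_j\mathcal D_j$ and $\psi_R=\psi_{I_1}\otimes\dots\otimes\psi_{I_d}$, and $\chi_R$ is the indicator function of $R$.

We work with functions $f=\sum_R\theta_R\psi_R$ and identify $f$ with $\theta$. A general function on $[0,1)^d$ is the sum of a constant and $2^d-1$ such expansions, one for each nonempty set of variables, and the corresponding projections are bounded on $L_p$. Since we allow every $d\ge1$, the results of Section 4 extend to general functions. One applies the estimator to each expansion and keeps the empirical mean.

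For $1<p<\infty$ we have the Littlewood–Paley equivalence (see DeVore, Konyagin and Temlyakov, 1998)
$$
\Big\|\sum_R\theta_R\psi_R\Big\|_p\asymp\|\theta\|:=\Big\|\Big(\sum_R\theta_R^2|R|^{-1}\chi_R\Big)^{1/2}\Big\|_p. \tag{1}
$$
The sequential norm used by Autin et al. (2015) is given by $\|\theta\|_{\rm seq}^p=\sum_R|R|^{1-p/2}|\theta_R|^p$. If $p>2$ and $\theta$ has at most $n$ nonzero entries, then (Wojtaszczyk, 2000)
$$
\|\theta\|_{\rm seq}\le\|\theta\|\le C(\log en)^{d(1/2-1/p)}\|\theta\|_{\rm seq}. \tag{2}
$$
The two norms do differ. If $\theta$ is the indicator of the rectangles of volume $2^{-n}$, their ratio has order $n^{(d-1)(1/2-1/p)}$.

## 3. Theoretical model, symmetric classes and maxisets

In the white noise model with $f\in L_2\cap L_p$ and known $0<\varepsilon<e^{-1}$, we observe
$$
Y_R=\theta_R+\varepsilon\xi_R,\qquad R\in\mathcal D,
$$
where the $\xi_R$ are independent $\mathcal N(0,1)$ variables. The minimax risk of a class $\Theta$ is
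$$
\mathcal R_\varepsilon(\Theta)=\inf_{\tilde f}\sup_{f\in\Theta}\big(\mathbb E\|\tilde f-f\|_p^p\big)^{1/p}.
$$
The maxiset (Cohen et al., 2001) of an estimator $\tilde f$ at the rate $v_\varepsilon$ is
$$
MS(\tilde f,v_\varepsilon)=\Big\{f\in L_2\cap L_p:\ \sup_\varepsilon v_\varepsilon^{-1}\mathbb E\|\tilde f-f\|_p^p<\infty\Big\}.
$$

**Definition 3.1** (Symmetric class). Let $[\theta]$ be the set of sequences $z$ such that $|z_R|\le|\theta_{\pi(R)}|$ for all $R$, for some permutation $\pi$ of $\mathcal D$ that preserves every level. A nonempty class $\Theta\subset L_2\cap L_p$ is *symmetric* if $[\theta]\subset\Theta$ whenever $\theta\in\Theta$.

No convexity is required. Examples are the anisotropic Besov bodies, with an integrability index that may depend on the direction,
$$
\Big\{\theta:\ 2^{j_us_u+|j|(1/2-1/r_u)}\big\|(\theta_R)_{R\in\mathcal D_j}\big\|_{\ell_{r_u}}\le K_u\ \text{ for all } j,u\Big\}.
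$$
Others are the Besov bodies of dominating mixed smoothness, and the H-bodies, truncation spaces and weak Besov bodies of Autin et al. (2015). Arbitrary level weights are allowed, and unions and intersections of symmetric classes are symmetric.

## 4. The cluster thresholding estimator

### 4.1. Construction

Fix a constant $m\ge7$.

**Definition 4.1** (Clusters). Let $y$ be a sequence indexed by $\mathcal D$. If $p>2$, put $a=p^2/(p-2)$ and define the *pooled magnitude* of $Q\in\mathcal D_j$ by
$$
Z_Q(y)=\sup_{v\in\mathbb N^d}\Big(2^{-|v|}\sum_{R\in\mathcal D_{j+v},\,R\subset Q}|y_R|^a\Big)^{1/a}.
$$
Call two rectangles *neighbors* if one is a half of the other. If $p\le2$, put $Z_Q(y)=|y_Q|$ and let no two rectangles be neighbors.

A rectangle is *active* if $Z_Q(y)>m$. The *clusters* of $y$ are the connected components of the set of active rectangles. The *mass* of a cluster $A$ is $\mu_y(A)=\sum_{Q\in A}Z_Q(y)^2$. We write $\mu_y(R)$ for the mass of the cluster containing $R$, and $\mu_y(R)=0$ if $R$ is inactive.

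Thus $Z_Q(y)\ge|y_Q|$, and each rectangle has at most $3d$ neighbors.

**Definition 4.2** (Estimator). Take $y=Y/\varepsilon$ and put $\lambda_{j,k}^2=\log(e2^{|j|}/k)$. Let $\hat k_j$ be the largest $k\ge1$ such that at least $k$ rectangles $R\in\mathcal D_j$ have $\mu_y(R)\ge m\lambda_{j,k}^2$. Put $\hat t_j=m\lambda_{j,\hat k_j}^2$. If there is no such $k$, put $\hat k_j=0$ and $\hat t_j=\infty$. The *cluster thresholding estimator* is
$$
\hat f=\sum_j\sum_{R\in\mathcal D_j}Y_R\,\mathbf 1\{\mu_y(R)\ge\hat t_j\}\,\psi_R.
$$

Exactly $\hat k_j$ coefficients are kept at level $j$. For $p\le2$ the rule is a conservative form of false discovery rate thresholding. For $p>2$ each coefficient enters that procedure with the mass of its whole cluster. All the block sums formed from level $j$ cost $O(2^{|j|})$ operations, so on an array of $n$ coefficients the rule costs $O(n\log n)$.

### 4.2. Minimax and maxiset performance

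**Theorem 4.1.** *Let $1<p<\infty$ and $d\ge1$. There is $m_0=m_0(p,d)$ such that, for $m\ge m_0$, every symmetric class $\Theta$ and every $\varepsilon$,*
$$
\sup_{f\in\Theta}\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}\le C\big(\mathcal R_\varepsilon(\Theta)+\varepsilon\big).
$$
*The constant $C$ depends only on $p,d,m$ and $\psi$.*

A symmetric class other than $\{0\}$ contains a segment, so its minimax risk is at least of order $\varepsilon$ as $\varepsilon\to0$. Hence $\hat f$ attains the exact minimax rate on each such class. This includes all the bodies of Section 3, in their dense, sparse and critical zones.

The maxiset consequence requires no uniformity from the competing estimator.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $v_\varepsilon\ge\varepsilon^p$ and let $\tilde f$ be any estimator. Every symmetric class contained in $MS(\tilde f,v_\varepsilon)$ is contained in $MS(\hat f,v_\varepsilon)$.*

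## 5. The minimax risk and the role of positions

### 5.1. Evaluation of the minimax risk

Minima and absolute values of sequences are taken coordinatewise.

**Theorem 5.1.** *Let $1<p<\infty$. For every symmetric class $\Theta$, with constants depending only on $p,d,\psi$,*
$$
\mathcal R_\varepsilon(\Theta)+\varepsilon\asymp\Big(\mathbb E\sup_{\theta\in\Theta}\big\|\,|\theta|\wedge\varepsilon|\xi|\,\big\|^p\Big)^{1/p}+\varepsilon.
$$

The optimal recovery bounds of Donoho et al. (1995) amount to replacing $|\xi_R|$ by a constant for the lower bound, and by a multiple of $\sqrt{\log\varepsilon^{-1}}$ for the upper bound. Keeping the noise itself closes this gap.

For computations we use two deterministic quantities. Let $\theta_{j,(k)}$ be the $k$-th largest magnitude at level $j$, and put
$$
\mathcal O_\varepsilon=\sup_{\theta\in\Theta}\big\|\,|\theta|\wedge\varepsilon\big\|,\qquad
\mathcal S_\varepsilon^p=\sup_{\theta\in\Theta}\sum_j2^{|j|(p/2-1)}\sum_k\big(\theta_{j,(k)}\wedge\varepsilon\lambda_{j,k}\big)^p .
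$$
The first is the ideal risk of keep-or-kill rules in $L_p$. It accounts for overlap but not for the search for large coefficients. The second accounts for the search, but in the sequential norm, which ignores overlap.

**Theorem 5.2.** *Let $2<p<\infty$. For every symmetric class $\Theta$, with constants depending only on $p,d,\psi$,*
$$
c\,(\mathcal O_\varepsilon+\mathcal S_\varepsilon)\le\mathcal R_\varepsilon(\Theta)\le C\Big(\varepsilon+\mathcal O_\varepsilon+\sum_{h\ge0}(1+h)^{d/2}\mathcal S_{2^{-h}\varepsilon}\Big).
$$

If $\mathcal S_\varepsilon$ behaves like a positive power of $\varepsilon$ times a power of the logarithm, the series has the order of its first term. The two costs then simply add.

### 5.2. Limitations of exchangeable estimators

**Definition 5.1.** An estimator $\tilde\theta$ is *exchangeable* if permuting the observations within a level permutes its output in the same way.

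Examples are hard and soft thresholding with level-dependent thresholds, and the usual levelwise false discovery rate and empirical Bayes rules. Let $\mathcal R^{\rm ex}_\varepsilon(\Theta)$ be the minimax risk among exchangeable estimators, which may depend on $\Theta$.

For $p>2$ and $1\le r<p$, consider
$$
\mathcal B_r=\Big\{\theta:\ 2^{|j|(p/2-1)}\sum_{R\in\mathcal D_j}|\theta_R|^r\le1\ \text{ for all } j\Big\}.
$$
This is the Besov body of mixed smoothness $s$ and indices $(r,\infty)$ on the critical line $p=r(2s+1)$.

**Theorem 5.3.** *Let $2<p<\infty$ and $1\le r<p$. Put $\Lambda=\log\varepsilon^{-1}$, $\alpha=(p-r)/2$ and $\beta=(d-1)(p/2-1)$. As $\varepsilon\to0$,*
$$
\mathcal R_\varepsilon(\mathcal B_r)^p\asymp\varepsilon^{p-r}\Lambda^{d+\max(\alpha,\beta)},\qquad
\mathcal R^{\rm ex}_\varepsilon(\mathcal B_r)^p\asymp\varepsilon^{p-r}\Lambda^{d+\alpha+\beta}.
$$

The two rates agree for $d=1$ and differ for every $d\ge2$. Since $\hat f$ is exchangeable when $p\le2$, we obtain a dichotomy for $d\ge2$ and $1<p<\infty$. An exchangeable estimator can satisfy Theorem 4.1 if and only if $p\le2$.

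Table 1 collects the exponents. It also shows that the sequential benchmark is too optimistic when $\beta>\alpha$, which holds in all sufficiently high dimensions.

**Table 1.** *Power of $\Lambda$ multiplying $\varepsilon^{p-r}$ on $\mathcal B_r$.*

| Quantity (to the power $p$) | Exponent |
|---|---|
| Sequential benchmark $\mathcal S_\varepsilon$ | $d+\alpha$ |
| Ideal risk $\mathcal O_\varepsilon$ | $d+\beta$ |
| Minimax risk, and maximal risk of $\hat f$ | $d+\max(\alpha,\beta)$ |
| Best exchangeable risk | $d+\alpha+\beta$ |

## 6. Discussion

For $1<p<\infty$, pooling in the hyperbolic basis achieves, up to constants and a parametric term, everything that prior knowledge of a symmetric class could achieve. For $p>2$ and $d\ge2$ the pooling has to be spatial. Coefficients from many levels can overlap heavily only if they are packed together, and packing makes them visible below the usual threshold.

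We have not treated $p=1$ or $p=\infty$, and we have not calibrated $m$ for practical use. Sobolev balls and anisotropic Nikol'skii balls defined by differences are in general not symmetric, so the theorems apply to the symmetric bodies that contain them. Our clusters link different levels, but we do not claim that such links are necessary.

## Appendix

By (1) we may measure the loss by $\|\cdot\|$. By scaling we take $\varepsilon=1$, except in Sections A.2.2 and A.3.3. We write $\mathcal R,\mathcal O$ for the quantities attached to a fixed symmetric class $\Theta$, and put $q=p/2$ and $\bar p=\max(p,2)$.

The constants $C_0,C_1,C_2$ depend only on $p$ and $d$. The constants $c,C$ may vary and may also depend on $m$ and $\psi$. For $S\subset\mathcal D$ we write $S_j=S\cap\mathcal D_j$, and $\mathbf 1_S$ is its indicator sequence. For a random variable $X\ge0$ put $\langle X\rangle=(\mathbb EX^p)^{1/p}$.

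### A.1. Auxiliary results

#### A.1.1. Rearrangements

The norm $\|z\|$ is increasing in $|z|$ and has three further properties.

**(F1)** If the $z_s$ have disjoint supports, then $\sum_s\|z_s\|^{\bar p}\le\|\sum_sz_s\|^{\bar p}$. This follows from superadditivity of $t^q$ if $q\ge1$, and from the reverse Minkowski inequality if $q<1$.

**(F2)** If each coordinate of $z$ is deleted with probability at most $1/2$, the remainder $z'$ satisfies $\mathbb E\|z'\|\ge\|\mathbb E|z'|\|\ge\|z\|/2$.

**(F3)** A dyadic translation, that is, digitwise addition modulo 2 of a point of $[0,1)^d$, permutes each level and preserves $\|\cdot\|$. A uniformly random one sends a given rectangle to a uniformly distributed rectangle of its level.

Put $\Psi(z)=\sup_{z'\in[z]}\|z'\|$ and $\Psi(S)=\Psi(\mathbf 1_S)$. The functional $\Psi$ is monotone and subadditive, and $\Psi(S)$ depends only on the numbers $\#S_j$. For $\theta\in\Theta$ we have $\Psi(\{R:|\theta_R|>1\})\le\mathcal O$.

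**Lemma A.1.** *Let $T\subset\mathcal D$ be fixed. Let $S$ be a random set with $\#S_j\le\#T_j$ and $\mathbb E\#S_j\le\eta\,\#T_j$ for all $j$. Then $\mathbb E\Psi(S)^{\bar p}\le8\cdot4^{\bar p}\,\eta\,\Psi(T)^{\bar p}$.*

*Proof.* We may assume that $0<\eta\le1/4$ and, by monotone convergence, that there are finitely many levels. After rearranging $S$, we may assume that $\Psi(S)=\|\mathbf 1_S\|$. Let $M=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$. Take independent copies $S^1,\dots,S^M$ and move each by an independent random dyadic translation.

Delete $R$ from $S^s_j$ if it belongs to an earlier copy, or if $\sum_{s'<s}\#S^{s'}_j>\#T_j$. Given $S^s$, each of these events has probability at most $M\eta\le1/4$. The remaining sets are disjoint, and their union has at most $2\#T_j$ elements at level $j$. By (F1) and (F2),
$$
M2^{-\bar p}\,\mathbb E\Psi(S)^{\bar p}\le(2\Psi(T))^{\bar p}.\qquad\square
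$$

Let $P_j$ be the operator of averaging over the rectangles of $\mathcal D_j$, so that $P_jP_{j'}=P_{j\wedge j'}$. The maximal operator $\mathcal Mg=\sup_jP_j|g|$ is bounded on $L_t$ for $t>1$, by Doob's inequality in each variable.

**Lemma A.2.** *Let $p>2$ and $T\subset\mathcal D$.*

*(i) Let $\overline T$ be the set of rectangles containing a member of $T$, and let $\mathcal NT$ consist of $T$ and its neighbors. Then $\Psi(\overline T)$ and $\Psi(\mathcal NT)$ are at most $C_2\Psi(T)$.*

*(ii) Let $\tau_j=\sum_{R\in T_j}\chi_R$ and $\gamma>1/q$. Then $\big\|\sum_j2^{|j|}(\mathcal M\tau_j)^\gamma\big\|_q\le C_\gamma\Psi(T)^2$.*

*Proof.* For $v\in\mathbb N^d$, the contraction $D_vx=(2^{-v_u}x_u)_u$ maps rectangles of level $j$ to rectangles of level $j+v$. Transporting a function by $D_v$ divides its $L_q$ norm by $2^{|v|/q}$.

(i) If $\#S_j\le\#T_{j+v}$ for all $j$, then
$$
\|\mathbf 1_S\|^2=2^{-|v|(1-1/q)}\|\mathbf 1_{D_vS}\|^2\le2^{-|v|(1-1/q)}\Psi(T)^2.
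$$
Since $\#\overline T_j\le\sum_v\#T_{j+v}$, summing over $v$ bounds $\Psi(\overline T)$.

The neighbors outside $\overline T$ are halves of members of $T$. They form $2d$ sets, each with the level counts of $T$ shifted by one step in some direction. For any set $S$ with such counts, doubling its rectangles in that direction gives a set $S'$ with $\#S'_j\le\#T_j$ and $\|\mathbf 1_S\|^2\le2\|\mathbf 1_{S'}\|^2$. This bounds $\Psi(\mathcal NT)$.

(ii) For $v\le j$, let $U_{j,v}$ be the union of the rectangles of levels $i\le j-v$ on which the mean of $\tau_j$ exceeds $2^{-|v|-1}$. Suppose that $2^{-n-1}<\mathcal M\tau_j(x)\le2^{-n}$. The supremum is attained at a level $i\le j$. A nonzero mean at that level is at least $2^{-|j-i|}$, so $|j-i|\ge n$. Hence $x\in U_{j,v}$ for some $v$ with $|v|=n$, and
$$
(\mathcal M\tau_j)^\gamma\le\sum_v2^{-\gamma|v|}\chi_{U_{j,v}}.
$$
For $\eta>0$, the maximal inequality in $L_{1+\eta}$ gives $|U_{j,v}|\le C2^{(1+\eta)|v|}\int\tau_j$. So $D_vU_{j,v}$ is a union of at most $C2^{\eta|v|}\#T_j$ rectangles of level $j$. It follows that
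$$
\Big\|\sum_j2^{|j|}\chi_{U_{j,v}}\Big\|_q\le C2^{|v|/q}\,2^{2\eta|v|}\,\Psi(T)^2.
$$
Choose $2\eta<\gamma-1/q$ and sum over $v$. $\square$

#### A.1.2. Separation of clusters

Call $z\in\Theta$ *hidden* if there is a sequence $y$ such that $2m<|z_R|\le2|y_R|$ whenever $z_R\ne0$, and such that $\mu=\mu_y$ satisfies
$$
\#\{R\in\mathcal D_j:\ z_R\ne0,\ \mu(R)\ge t\}\le2^{|j|}e^{1-t/m}\qquad\text{for all } j \text{ and } t>0. \tag{3}
$$
The support of $z$ then lies in clusters $A$ of $y$ of finite mass. The pieces $z_A=z\mathbf 1_A$ satisfy
$$
\mu(A)\ge m^2,\qquad\|z_A\|_{\ell_2}^2\le4\mu(A). \tag{4}
$$
Let $\mathcal K$ be the supremum of $\|z\|$ over hidden $z$. By monotone convergence, it is enough to take finitely supported $z$.

**Lemma A.3.** *If $p>2$ and $z$ is hidden and finitely supported, then*
$$
\|z\|\le C\Big(\sum_A\|z_A\|^p\Big)^{1/p}+C\mathcal O.
$$

*Proof.* Let $T$ be the support of $z$, with $\tau_j$ as in Lemma A.2. Put $\varphi_j=\sum_{R\in\mathcal D_j}z_R^2\chi_R$ and $G=\sum_j2^{|j|}\varphi_j$, so that $\|z\|^2=\|G\|_q$. Define $G_A$ from $z_A$ in the same way, and let $X=\sum_{A\ne A'}G_AG_{A'}$. From $G^2\le G\max_AG_A+X$ we get
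$$
G\le\max_AG_A+\sqrt X. \tag{5}
$$

*Step 1: locating the cross terms.* For each ordered pair $(j,j')$, fix a chain of levels from $j$ down to $j\wedge j'$, lowering one coordinate by one at each step. Let $B_{j,j'}$ be the union of the inactive rectangles whose level is on this chain. Put $\varphi_{j,j'}=\varphi_j\chi_{B_{j,j'}}$.

Let $R\in\mathcal D_j$ and $R'\in\mathcal D_{j'}$ share a point outside $B_{j,j'}\cup B_{j',j}$. Then both are joined by active paths to the same rectangle of level $j\wedge j'$, so they lie in one cluster. Therefore
$$
X\le2\sum_{j,j'}2^{|j|+|j'|}\varphi_{j'}\varphi_{j,j'}. \tag{6}
$$
The partitions along a chain are nested. So $B_{j,j'}$ is a disjoint union of inactive rectangles, each contained in a rectangle of level $j\wedge j'$. On each of them the mean of $\varphi_j^{a/2}$ is at most $(2m)^a$. Since $\varphi_{j,j'}$ is constant on the rectangles of level $j$,
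$$
P_{j'}\varphi_{j,j'}^{a/2}=P_{j\wedge j'}\varphi_{j,j'}^{a/2}\le(2m)^a.
$$
We have $2/a=q^{-1}(1-q^{-1})$. Take $\delta=1$ if $q\le2$, and $\delta\in(1/q+2/a,\,2/q)$ if $q>2$. In both cases $\gamma=\delta-2/a>1/q$. Hölder's inequality gives
$$
\big(P_{j'}\varphi_{j,j'}^{1/\delta}\big)^\delta\le4m^2(\mathcal M\tau_j)^\gamma. \tag{7}
$$
Put $H=\sum_j2^{|j|}(\mathcal M\tau_j)^\gamma$. By Lemma A.2(ii), $\|H\|_q\le C\mathcal O^2$.

*Step 2: the case $q>2$.* Use $X\le G^2$, then (6), then Hölder's inequality on each rectangle of level $j'$ together with (7). This gives
$$
\int X^{q/2}\le\int XG^{q-2}\le C\int GH\,\big(\mathcal MG^{(q-2)/(1-\delta)}\big)^{1-\delta}\le C\|G\|_q^{q-1}\|H\|_q.
$$
The last step uses Hölder's inequality with exponents $q,q,q/(q-2)$, and the maximal inequality with exponent $(1-\delta)q/(q-2)>1$.

*Step 3: the case $1<q\le2$.* On the support of $\varphi_{j'}$, Jensen's inequality gives
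$$
(\mathcal MG)^{q-2}\le(P_{j'}G)^{q-2}\le P_{j'}(G^{q-2}).
$$
Hence
$$
\int\varphi_{j'}\varphi_{j,j'}(\mathcal MG)^{q-2}\le\int\varphi_{j'}\,(P_{j'}\varphi_{j,j'})\,G^{q-2}.
$$
By (6) and (7), $\int X(\mathcal MG)^{q-2}\le C\int G^{q-1}H\le C\|G\|_q^{q-1}\|H\|_q$. Thus
$$
\int X^{q/2}\le\Big(\int X(\mathcal MG)^{q-2}\Big)^{q/2}\Big(\int(\mathcal MG)^q\Big)^{1-q/2}\le C\big(\|G\|_q\|H\|_q\big)^{q/2}.
$$

In both cases Young's inequality gives $\|\sqrt X\|_q\le\frac12\|G\|_q+C\mathcal O^2$. Insert this in (5), and use $\|\max_AG_A\|_q^q\le\sum_A\|z_A\|^p$. $\square$

#### A.1.3. Lower bounds

We use the hyperrectangle argument of Donoho, Liu and MacGibbon (1990). We also use a version of the independent blocks prior (see Johnstone, 2019), with whole clusters in place of single spikes. The comparison with independent variables for $p\le2$ is in the spirit of Johnson and Schechtman (1989).

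**Lemma A.4.** *Let $M\ge2$, and let $w_1,\dots,w_M$ have disjoint supports and satisfy $\|w_s\|_{\ell_2}^2\le\log M$. We observe $w_\sigma+\xi$, with $\sigma$ uniform on $\{1,\dots,M\}$. For each $s$, every test of whether $\sigma=s$ errs with probability at least $1/(16M)$.*

*Proof.* Let $L_t$ be the likelihood ratio of $w_t$ against $0$. The Bayes error equals $M^{-1}\mathbb E_s\min(1,\sum_{t\ne s}L_t/L_s)$. Given $\sigma=s$, the $L_t$ are independent. Each of the events $\{L_s\le\sqrt M\}$ and $\{L_t\ge1/\sqrt M\}$, $t\ne s$, has probability at least $1/2$. So, with probability at least $1/4$, the first event and at least $(M-1)/2$ of the others occur. The ratio is then at least $(M-1)/(2M)\ge1/4$. $\square$

**Lemma A.5.** *(i) $\mathcal O\le C\mathcal R$.*

*(ii) Let $z\in\Theta$ have finite support, partitioned into sets $A$, which are singletons if $p\le2$. Suppose that numbers $\mu(A)$ satisfy (3) and (4), where $\mu(R)=\mu(A)$ for $R\in A$. Then $\sum_A\|z_A\|^p\le C\mathcal R^p$ if $p>2$, and $\|z\|\le C\mathcal R$ if $p\le2$.*

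*Proof.* (i) Give independent random signs to a finitely supported $z\in\Theta$ with $|z|\le1$. Under this prior, any estimator has mean absolute error at least $|z_R|\,\mathbb P(\xi_R>1)$ at $R$. Jensen's inequality gives $\mathcal R\ge c\|z\|$.

(ii) Put $M_A=\lceil e^{\mu(A)/(2m)}\rceil$, and $M_R=M_A$ for $R\in A$. With $\kappa=(8m)^{-1/2}$, (4) gives $\|\kappa z_A\|_{\ell_2}^2\le\log M_A$. Integrating (3), and using $\mu\ge m^2$ and $m\ge7$, we get
$$
\sum_{R\in\mathcal D_j,\ z_R\ne0}M_R\le4e^{1-m/2}\,2^{|j|}\le2^{|j|-1}. \tag{8}
$$

*The case $p>2$.* For each $A$, take $M_A$ copies of $z_A$. Move all the copies by independent random dyadic translations. Delete from each copy the coordinates occupied by another copy. By (8), given the position of a copy, each of its coordinates is deleted with probability at most $1/2$. By (F2), some outcome yields sequences $z_{A,s}$ with pairwise disjoint supports and
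$$
\sum_AM_A^{-1}\sum_{s\le M_A}\|z_{A,s}\|^p\ge2^{-p}\sum_A\|z_A\|^p.
$$
Fix this outcome. Take the prior $\vartheta=\kappa\sum_Az_{A,\sigma_A}$, with independent uniform indices $\sigma_A$. It is supported by $[z]\subset\Theta$.

On the support of $z_{A,s}$, the parameter equals $\kappa z_{A,s}$ or $0$. Apply Lemma A.4, given the other indices, to the test that picks the value nearer to the estimate. The error on this support has norm at least $\kappa\|z_{A,s}\|/2$ with probability at least $1/(16M_A)$. Summing by (F1) proves the claim.

*The case $p\le2$.* By (8) we can assign to the nonzero coefficients $z_R$ disjoint sets of $M_R$ rectangles in their own level. Move these sets by a uniform permutation of each level, independently across levels, and reveal them. Let $\vartheta$ equal $\kappa z_R$ at one uniformly chosen member of the set assigned to $R$, independently for different $R$, and let it vanish elsewhere.

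Let $\vartheta'$ be a conditionally independent draw from the posterior. The triangle inequality gives $\mathbb E\|\vartheta-\vartheta'\|^p\le C\mathcal R^p$. Consider a member of the set assigned to $R$, and let $\pi$ be its posterior probability of having been chosen. By Lemma A.4, the two draws differ there with probability
$$
2\mathbb E\pi(1-\pi)\ge\mathbb E\min(\pi,1-\pi)\ge1/(16M_R).
$$
Fix $x$, and put $X_j=\kappa^{-2}2^{|j|}(\vartheta_Q-\vartheta'_Q)^2$, where $x\in Q\in\mathcal D_j$. The $X_j$ are independent. Define $\varphi_j$ and $G$ from $z$ as in Lemma A.3, and let $\phi_s(t)=1-e^{-st}$. The preceding bound gives $\mathbb E\phi_s(X_j)\ge\frac1{16}\int\phi_s(2^{|j|}\varphi_j)$. By independence and the subadditivity of $\phi_s$,
$$
\mathbb E\phi_s\Big(\sum_jX_j\Big)\ge1-\exp\Big(-\frac1{16}\int\phi_s(G)\Big)\ge\frac1{32}\int\phi_s(G).
$$
If $q<1$, integrate against $s^{-1-q}ds$ on $(0,\infty)$. If $q=1$, divide by $s$ and let $s\to0$. In both cases $\mathbb E(\sum_jX_j)^q\ge\|z\|^p/32$. Integrating in $x$ completes the proof. $\square$

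Lemmas A.3 and A.5 together give, for all $1<p<\infty$,
$$
\mathcal O+\mathcal K\le C\mathcal R. \tag{9}
$$

#### A.1.4. Clusters of noise

Put $\zeta_R=1+|\xi_R|$. Let $\Omega_j$ be the event that
$$
\#\{R\in\mathcal D_j:\mu_\zeta(R)\ge t\}\le2^{|j|}e^{1-2t/m}\qquad\text{for all }t>0.
$$
Let $\Delta$ be the norm of the restriction of $\xi$ to the levels at which $\Omega_j$ fails.

**Lemma A.6.** *Let $m$ be large enough, depending on $p$ and $d$.*

*(i) For any fixed $n$ rectangles and any $t>0$, the clusters of $\zeta$ containing one of them have total mass at least $t$ with probability at most $2^ne^{-t/C_1}$.*

*(ii) $\langle\Delta\rangle\le C$.*

*Proof.* We first show that, for every finite nonempty $B\subset\mathcal D$,
$$
\mathbb P\Big(\sum_{Q\in B}Z_Q(\zeta)^2\ge t\Big)\le C_0^{\#B}e^{-t/C_0}. \tag{10}
$$
For $p\le2$ this is a Chernoff bound. Let $p>2$. Since $a\ge2$, the block mean with index $v$ in Definition 4.1 is at most $2^{-|v|/a}$ times the Euclidean norm of the block. For fixed $v$, different $Q$ have disjoint blocks. Hence
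$$
\sum_QZ_Q(y)^2\le L^2\|y\|_{\ell_2}^2,\qquad L^2=\sum_v2^{-2|v|/a}<\infty.
$$
Each $Z_Q$ is sublinear, so $(\sum_{Q\in B}Z_Q(\zeta)^2)^{1/2}$ is an $L$-Lipschitz function of $\xi$. Each block mean of $\zeta$ has expectation at most $(\mathbb E\zeta_R^a)^{1/a}$. Its variance is at most $2^{-2|v|/a}$, by the Gaussian Poincaré inequality. Thus $\mathbb EZ_Q(\zeta)^2\le2(\mathbb E\zeta_R^a)^{2/a}+2L^2$. Gaussian concentration now gives (10), first with finitely many $v$ and then by monotone convergence.

(i) On the event in question there is a finite nonempty set $B$ of active rectangles, each component of which contains one of the given rectangles, with $\sum_BZ_Q(\zeta)^2\ge\max(t,m^2\#B)$. There are at most $2^{n+3ds}$ possible sets of size $s$, since exploring one from the given rectangles takes at most $n+3ds$ membership questions. By (10), the probability is at most
$$
2^ne^{-t/(2C_0)}\sum_{s\ge1}\big(2^{3d}C_0e^{-m^2/(2C_0)}\big)^s.
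$$
Take $C_1=2C_0$ and $m$ large.

(ii) Put $N=2^{|j|}$. If $\Omega_j$ fails, there are $k\ge1$ rectangles of level $j$ with mass at least $t_k=\frac m2\log(eN/k)$. They lie in some number $n\le k$ of clusters, whose total mass is at least $\max(nt_k,m^2k)$. Choose one representative in each cluster and apply (i). Since $\binom Nn\le(eN/k)^ne^k$, for $m$ large we get
$$
\mathbb P(\Omega_j^c)\le\sum_{k\le N}\sum_{n=1}^k\binom Nn2^ne^{-(nt_k+m^2k)/(2C_1)}
\le\sum_{k\ge1}k(2e)^ke^{-m^2k/(2C_1)}\Big(\frac kN\Big)^{2p}\le CN^{-2p}.
$$
Also $\mathbb E\|\xi\mathbf 1_{\mathcal D_j}\|^{2p}\le CN^p$. The Cauchy–Schwarz and Minkowski inequalities give $\langle\Delta\rangle\le C\sum_j2^{-|j|/2}\le C$. $\square$

### A.2. Proofs of the results of Section 4

#### A.2.1. Proof of Theorem 4.1

Let $\theta\in\Theta$, let $S$ be the set of kept rectangles, and put $\hat\theta=Y\mathbf 1_S$. By (9), it suffices to prove
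$$
\big\langle\|\hat\theta-\theta\|\big\rangle\le C(1+\mathcal O)+\mathcal K. \tag{11}
$$
Let $T^*=\{R:|\theta_R|>1\}$. Put $T=T^*$ if $p\le2$ and $T=\overline{T^*}$ if $p>2$. By Lemma A.2(i), $\Psi(T)\le C\mathcal O$. Minkowski's inequality for $q\ge1$, or Jensen's inequality for $q<1$, then gives
$$
\big\langle\|\xi\mathbf 1_T\|\big\rangle\le C\|\mathbf 1_T\|\le C\mathcal O. \tag{12}
$$
By the choice of $T$, we have $Z_Q(Y)\le Z_Q(\zeta)$ for $Q\notin T$. Let $W$ be the union of $T$ and the clusters of $Y$ that meet $T$. We split the error into three parts.

*Killed coefficients.* Those with $|\theta_R|\le2m$ contribute at most $2m\mathcal O$. Those with $|\theta_R|>2\max(m,|Y_R|)$ lie in $T$ and satisfy $|\theta_R|\le2|\xi_R|$, so (12) covers them. The remaining ones form a sequence $z$ with $2m<|z_R|\le2|Y_R|$ on its support.

If $k\ge1$ killed rectangles of level $j$ have mass at least $t$, the maximality of $\hat k_j$ gives $t<m\lambda^2_{j,\hat k_j+k}\le m\lambda^2_{j,k}$. This is (3). So $z$ is hidden and $\|z\|\le\mathcal K$.

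*Kept coefficients in $W$.* We claim that
$$
\big\langle\Psi(\zeta\mathbf 1_{W\setminus T})\big\rangle\le C\mathcal O. \tag{13}
$$
For $p\le2$ we have $W=T$, so let $p>2$. For $Q\in T$, let $\nu(Q)$ be the total mass of the clusters of $\zeta$ containing a neighbor of $Q$. Put $T^n=\{Q\in T:\nu(Q)\ge m^2n\}$. By Lemma A.6(i), $\nu(Q)$ is almost surely finite and $\mathbb P(Q\in T^n)\le2^{3d}e^{-m^2n/C_1}$. Lemma A.1 gives
$$
\langle\Psi(T^n)\rangle\le Ce^{-m^2n/(pC_1)}\Psi(T).
$$
Given $R\in W\setminus T$, follow a path in its cluster until it first reaches some $Q\in T$. The earlier vertices lie in one cluster of $\zeta$, which contains a neighbor of $Q$. With $n=\lfloor\nu(Q)/m^2\rfloor\ge1$, there are at most $n$ such vertices, and $\zeta_R\le m\sqrt{n+1}$. Thus $R\in\mathcal N^nT^n$, and Lemma A.2(i) yields
$$
\Psi(\zeta\mathbf 1_{W\setminus T})\le\sum_{n\ge1}m\sqrt{n+1}\,C_2^n\,\Psi(T^n).
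$$
This proves (13) for $m$ large. Since $\zeta\ge\max(1,|\xi|)$, (12) and (13) show that $\langle\|\xi\mathbf 1_W\|\rangle$ and $\langle\Psi(W)\rangle$ are at most $C\mathcal O$.

*Kept coefficients outside $W$.* The levels at which $\Omega_j$ fails contribute at most $\Delta$. Let $F$ be the part of $S\setminus W$ in the other levels, and put $F^h=\{R\in F:|\xi_R|\ge h\}$ for $h\in\mathbb N$.

The cluster of any $R\in F_j$ avoids $T$. It is therefore contained in a cluster of $\zeta$, and $\mu_\zeta(R)\ge\max(\hat t_j,m^2,\xi_R^2)$. Since $2^{|j|}e^{1-\hat t_j/m}=\hat k_j$, the definition of $\Omega_j$ gives
$$
\#F^h_j\le\hat k_j\,e^{-\max(m,\,h^2/m)}.
$$
The case $h=0$ and the bound $\hat k_j\le\#W_j+\#F_j$ show that $\hat k_j\le2\#W_j$ at these levels. Now apply Lemma A.1 to each outcome, with deterministic sets. We obtain
$$
\|\xi\mathbf 1_F\|\le\sum_{h\ge0}\Psi(F^h)\le C\sum_{h\ge0}e^{-h^2/(m\bar p)}\,\Psi(W)\le C\Psi(W).
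$$
The three parts and Lemma A.6(ii) give (11). $\square$

#### A.2.2. Proof of Corollary 4.1

Suppose that $[\theta]\subset MS(\tilde f,v_\varepsilon)$, and let $\tilde\theta$ be the coefficients of $\tilde f$. Since $\theta\in\ell_2$, the set $[\theta]$ is compact in $\ell_2$. On it, the function
$$
\vartheta\mapsto\sup_\varepsilon v_\varepsilon^{-1}\mathbb E_\vartheta\|\tilde\theta-\vartheta\|^p
$$
is finite. It is also lower semicontinuous, by Fatou's lemma and the continuity in probability of Gaussian likelihood ratios. By Baire's theorem, it is bounded on a nonempty relatively open set. That set contains $\theta^0+[\theta\mathbf 1_{\{|j|>n\}}]$ for some $n$ and some $\theta^0$ supported on the levels $|j|\le n$.

Now let the parameter be any element of $[\theta]$. Estimate the levels $|j|\le n$ by their observations. For the other levels, apply $\tilde\theta$ after replacing those observations by $\theta^0$ plus fresh noise. Convexity of the loss removes the randomization. Hence $\mathcal R_\varepsilon([\theta])^p=O(\varepsilon^p+v_\varepsilon)$. Theorem 4.1, applied to $[\theta]$, gives $\theta\in MS(\hat f,v_\varepsilon)$. $\square$

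### A.3. Proofs of the results of Section 5

We fix $m=m_0$.

#### A.3.1. Proof of Theorem 5.1

Put $\omega(x)=\sup_{\theta\in\Theta}\||\theta|\wedge|x|\|$. For $\theta\in\Theta$, split $|\theta|\wedge|\xi|$ into three parts. The levels at which $\Omega_j$ fails contribute at most $\Delta$. The entries not exceeding $2m$ contribute at most $2m\mathcal O$. The rest is hidden, with $y=\zeta$. By (9) and Lemma A.6(ii), $\langle\omega(\xi)\rangle\le C(\mathcal R+1)$.

Conversely, $\omega(x)\le\omega(x')+\|x-x'\|$. Minimize $\omega(Y-\cdot)$ to within $1$ over a countable dense subset of $\Theta$. This gives an estimator $\tilde\theta\in\Theta$ with $\omega(Y-\tilde\theta)\le\omega(\xi)+1$. Coordinatewise,
$$
|\tilde\theta-\theta|\le(|\tilde\theta|+|\theta|)\wedge(|Y-\tilde\theta|+|\xi|).
$$
The right side is at most the sum of the four minima formed with one term from each bracket. So $\|\tilde\theta-\theta\|\le4\omega(\xi)+2$. $\square$

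#### A.3.2. Proof of Theorem 5.2

*Lower bound.* The bound on $\mathcal O$ is Lemma A.5(i). For $\mathcal S_1$, consider the entries $\theta_{j,(k)}\wedge\lambda_{j,k}$ on finitely many levels. Those with $\lambda_{j,k}^2<m$ have sequential norm at most $\sqrt m\,\mathcal O$, by (2). The others, taken as singletons with $\mu=m\lambda_{j,k}^2$, satisfy (3) and (4). By Lemma A.5(ii), their sequential norm is at most $C\mathcal R$.

*Upper bound.* By (11) and Lemma A.3, it suffices to bound $(\sum_A\|z_A\|^p)^{1/p}$ for a finitely supported hidden $z$. Write $z=\sum_{h\ge0}z^h$, where $z^h$ retains the entries with $2^{-h}<|z_R|/\sqrt{\mu(R)}\le2^{1-h}$. By (4), each cluster contains at most $4^{h+1}$ such entries. So (2) gives
$$
\Big(\sum_A\|z_A^h\|^p\Big)^{1/p}\le C(1+h)^{d/2}\|z^h\|_{\rm seq}.
$$
By (3), $z^h_{j,(k)}\le2^{1-h}\sqrt m\,\lambda_{j,k}$. Since $z^h\in\Theta$, it follows that $\|z^h\|_{\rm seq}\le2\sqrt m\,\mathcal S_{2^{-h}}$. Summing over $h$ completes the proof. $\square$

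#### A.3.3. Proof of Theorem 5.3

Here constants may also depend on $r$.

*Upper bounds.* For $\theta\in\mathcal B_r$,
$$
\|\theta\mathbf 1_{\mathcal D_j}\|^p\le\theta_{j,(1)}^{\,p-r}\le2^{-|j|(q-1)(p-r)/r}.
$$
So, for a large constant $K$, the levels $|j|>K\Lambda$ have total norm $O(\varepsilon)$, and we discard them. Each remaining level contributes at most $(\varepsilon\lambda_{j,1})^{p-r}$ to $\mathcal S_\varepsilon^p$. Hence $\mathcal S_\varepsilon^p\le C\varepsilon^{p-r}\Lambda^{d+\alpha}$.

To bound $\mathcal O_\varepsilon$, put
$$
b_j=\varepsilon^22^{|j|},\qquad g_j=2^{|j|}\sum_{R\in\mathcal D_j}(|\theta_R|\wedge\varepsilon)^2\chi_R,\qquad V_j=b_j^{1-r/p}g_j^{r/p}.
$$
The definition of $\mathcal B_r$ gives $\int V_j^q\le\varepsilon^{p-r}$. Fix $j_2,\dots,j_d$ and let $V=\max_{j_1}V_j$. Then $g_j\le b_j\min\{1,(V/b_j)^{p/r}\}$. Since $b_j$ is geometric in $j_1$ and $p>r$, we get $\sum_{j_1}g_j\le CV$. This sum therefore has $L_q$ norm at most $C(\Lambda\varepsilon^{p-r})^{1/q}$. There are $O(\Lambda^{d-1})$ choices of $j_2,\dots,j_d$, so
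$$
\mathcal O_\varepsilon^p\le C\varepsilon^{p-r}\Lambda^{1+(d-1)q}=C\varepsilon^{p-r}\Lambda^{d+\beta}. \tag{14}
$$
Theorem 5.2 now gives the upper bound on $\mathcal R_\varepsilon$.

Hard thresholding at $t=K'\varepsilon\sqrt\Lambda$ on the levels $|j|\le K\Lambda$ is exchangeable. Its error at $R$ is at most
$$
2(|\theta_R|\wedge t)+3\varepsilon|\xi_R|\mathbf 1\{\varepsilon|\xi_R|>t/2\}.
$$
For $K'$ large, the second terms contribute $O(\varepsilon)$ to the risk. Applying (14) with $t$ in place of $\varepsilon$ gives the upper bound on $\mathcal R_\varepsilon^{\rm ex}$.

*A packed signal.* Let $\varepsilon\le t\le\varepsilon\sqrt\Lambda$ and $\rho_n=t^{-r}2^{-nq}$. The integers $n$ with $2^{-n/2}\le\rho_n\le2^{-n/4}$ are of order $\Lambda$, and so is their number. For each of them, choose a dyadic cube $Q_n$ with $2^{-d}\rho_n<|Q_n|\le\rho_n$. Let $E$ consist of the rectangles of volume $2^{-n}$ contained in $Q_n$, for all these $n$. Put $\theta^t=t\mathbf 1_E$.

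Each $n$ uses at least $c\Lambda^{d-1}$ levels, and each of these levels tiles $Q_n$ with $2^n|Q_n|$ rectangles. Hence $\theta^t\in\mathcal B_r$ and, by (F1),
$$
\|\theta^t\|^p\ge c\sum_n|Q_n|\,(t^22^n\Lambda^{d-1})^q\ge c\,t^{p-r}\Lambda^{d+\beta},\qquad\|\theta^t\|_{\rm seq}^p\ge c\,t^{p-r}\Lambda^d. \tag{15}
$$
Taking $t=\varepsilon$ gives $\mathcal O_\varepsilon^p\ge c\varepsilon^{p-r}\Lambda^{d+\beta}$.

From now on take $t=\eta\varepsilon\sqrt\Lambda$, with $\eta>0$ small. The nonzero entries have ranks $k\le2^{3n/4}$, so $t\le\varepsilon\lambda_{j,k}$. Thus $\mathcal S_\varepsilon^p\ge c\varepsilon^{p-r}\Lambda^{d+\alpha}$. Theorem 5.2 gives the lower bound on $\mathcal R_\varepsilon$.

*Exchangeable estimators.* Let $\tilde\theta$ be exchangeable and let the signal be $\theta^t$. Suppose first that $\mathbb P(|\tilde\theta_R|>t/2)\le1/2$ for every $R\in E$. Then (F2) gives $\mathbb E\|\tilde\theta-\theta^t\|\ge\|\theta^t\|/4$, and (15) gives the claim.

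Otherwise, $\mathbb P(|\tilde\theta_R|>t/2)>1/2$ for some $R\in E_j$, with $|j|=n$ say. For $R'\in\mathcal D_j\setminus E$, let $\theta'$ be obtained from $\theta^t$ by exchanging $R$ and $R'$. Then $\|\theta'-\theta^t\|_{\ell_2}^2=2t^2$. Exchangeability, and the Cauchy–Schwarz inequality applied to the likelihood ratio, give
$$
\mathbb P_{\theta^t}(|\tilde\theta_{R'}|>t/2)=\mathbb P_{\theta'}(|\tilde\theta_R|>t/2)\ge\tfrac14e^{-2t^2/\varepsilon^2}=\tfrac14\varepsilon^{2\eta^2}.
$$
There are at least $2^{n-1}$ such $R'$. Therefore
$$
\mathbb E\|\tilde\theta-\theta^t\|^p\ge c\,t^p2^{nq}\varepsilon^{2\eta^2}=c\,t^{p-r}\rho_n^{-1}\varepsilon^{2\eta^2}\ge c\,t^{p-r}2^{n/4}\varepsilon^{2\eta^2}.
$$
Here $n\ge c'\Lambda$, with $c'$ independent of $\eta$. For small $\eta$, the right side exceeds $\varepsilon^{p-r}\Lambda^{d+\alpha+\beta}$ as $\varepsilon\to0$. $\square$
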